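\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\title{Learning The Best Expert At Any Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner is efficient when its regret has the same order as the smallest regret among $K$ experts. With i.i.d.\ losses the experts' cumulative losses can fluctuate by $\sqrt n$, which hides the difference between pseudo-regrets of $O(1)$, $\log n$ and $n^{1/3}$. Existing methods get below this noise level by assuming a gap, curvature or a margin condition. We show that none of these is needed. An algorithm that evaluates the experts' old proposals on new losses is almost surely efficient whenever some expert is consistently of the best order, for every bounded loss and every growth rate. It has a finite-time bound, and $O(\sqrt{n\log\log n})$ regret against the experts on arbitrary sequences. Algorithms that see only the experts' current losses cannot achieve this. Nor can the ordering assumption or the iterated logarithm be removed. We also obtain model selection that preserves the best learning curve at subexponential rates, and show that under bandit feedback the additive price of combining eventually ordered algorithms can be any function growing faster than $\log n$, but not $O(\log n)$.
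\end{abstract}

\section{Introduction}

\citet{AL19} call an online learner \emph{efficient} when its regret is within a constant factor of the smallest regret among $K$ experts. If one expert has $O(1)$ regret and another has $\Theta(\log n)$ regret, the learner must have $O(1)$ regret without being told which is which. They achieve efficiency when the regrets are separated by a gap of order $\sqrt n$, and identify two hard cases: the regrets differ by little, or they are not consistently ordered. This paper settles both cases for i.i.d.\ losses, with regret measured by the risks of the actions taken. Small differences turn out to be no obstacle. The lack of an ordering cannot in general be overcome.

To see the difficulty, suppose a shop chooses a stocking rule each day and two programs each propose one, refitted overnight. Both programs improve, so the difference between their risks shrinks while the noise in daily sales persists. Suppose the difference on day $t$ decays faster than $1/\sqrt t$. Then the record of the programs' losses may never rank them reliably, and neither will a test of today's two rules on $t$ days of data. Yet over $n$ days one program may have regret $O(1)$ and the other $n^{1/3}$.

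Our starting point is that the rules proposed on day $100$ can still be tested on day $10^6$. By then their risks can be measured very accurately. The learner cannot tell which expert is better now, but it can tell how far each expert has fallen behind in the past, and it can follow those with the best record. One complication is that the order of a regret depends on the optimal risk, which is unknown and need not be estimable at any guaranteed rate. We handle this with a dichotomy. Either some expert is close enough to optimal to reveal the optimal risk, or all the experts have regret so large that an ordinary worst-case guarantee is already efficient.

The main result, Theorem~\ref{thm:main}, is that the resulting Replay method is almost surely efficient whenever one of the experts is consistently of the best order. The action set and the bounded loss are arbitrary, the experts may be people or programs, and their regrets need not grow regularly. Theorem~\ref{thm:batch} gives the corresponding result for selecting among learning algorithms by expected excess risk. Section~\ref{sec:limits} shows that without an ordering no algorithm is efficient, even for linear losses in the plane. Section~\ref{sec:bandit} treats bandit feedback. One consequence there is that for any countable family of algorithms, a single algorithm has polylogarithmic regret in every stationary environment in which some member of the family does.

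Constants in $O(\cdot)$ may depend on the instance. In the main theorem this dependence is explicit, and some such dependence is unavoidable.

\subsection{Related Work}

Three strands of work are relevant. The first combines online algorithms on individual sequences. Besides \citet{AL19}, this includes constant regret against one designated expert \citep{SNL14}, a constant multiple of the smaller of the regret of Follow the Leader and a worst-case bound \citep{dR14,BBY24}, and combiners for monotone regret bounds \citep{BCKP20}. These results concern realised losses, and do not rank experts whose differences are below the noise. For stochastic losses, \citet{GSE14}, \citet{KGE16} and \citet{MG19} obtain regret below $\sqrt n$ under a gap or Bernstein condition. Their algorithms see only the experts' current losses, and so are subject to Lemma~\ref{lem:standard} below.

The second strand is statistical model selection. Hold-out selection has a remainder of order $n^{-1/2}$, which margin conditions can improve as far as $1/n$ \citep{Mas07}; see also \citet{AB11}. Individual learners can converge faster than $1/n$ \citep{AT07}. The closest work to ours is that of \citet{Yang06,Yang07}, who shows that cross-validation can identify the better of two procedures if enough of the data is kept for validation. The idea of judging a procedure by its performance at a much smaller sample size is therefore not new, and it is also used in learning-curve extrapolation \citep{DSH15}. Yang's results assume that one procedure is asymptotically strictly better, and require a splitting ratio suited to the convergence rates. We need neither, and we bound the regret or expected risk itself. We fix the distribution and let $n$ grow, as in the theory of universal learning \citep{BHMHY21,HM26}.

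The third strand is model selection with bandit feedback, following \citet{ALNS17}. \citet{BCL20} match the rate of the best black-box algorithm for polynomial regret rates of order $\sqrt n$ and above. \citet{Pac20} give a lower bound of order roughly $\sqrt n$ even when one algorithm has logarithmic regret, using instances that depend on the horizon. Section~\ref{sec:bandit} shows what happens when the instance is fixed. It uses the method of testing countably many closed hypotheses due to \citet{Cov73} and \citet{DP94}. A threshold just above $\log n$ also occurs for bandits with unrestricted reward distributions \citep{ANKJ21}.

\section{Preliminaries}

Let $X$ be a measurable set of actions and let $K\ge2$. At step $t=1,2,\dots$ expert $k$ proposes $z_{k,t}\in X$ and the learner chooses weights $x_t$ in the $K$-simplex. A loss function $\ell_t:X\to[0,1]$ is then revealed, and the learner suffers $\sum_k x_{k,t}\ell_t(z_{k,t})$. For convex losses on a convex set, playing $\sum_kx_{k,t}z_{k,t}$ does at least as well.

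Unless stated otherwise the $\ell_t$ are i.i.d., and $\ell_t$ is independent of everything that precedes it, including the proposals at step $t$. The experts are otherwise unrestricted. They may learn from the past, and they may know the distribution. Write $F(z)=\E\,\ell_t(z)$ for the risk and $F^*=\inf_{z\in X}F(z)$. The learner knows neither. By \emph{regret} we mean the pseudo-regret
\[
\R_n=\sum_{t=1}^n\sum_{k=1}^K x_{k,t}\big(F(z_{k,t})-F^*\big),\qquad
\R_{k,n}=\sum_{t=1}^n\big(F(z_{k,t})-F^*\big).
\]
These are nondecreasing random sequences. Let $\R^*_n=\min_k\R_{k,n}$, and let $D_{k,n}=\R_{k,n}-\R^*_n\ge0$ be the \emph{deficit} of expert $k$. For worst-case statements we use the realised regret against the experts,
\[
\tilde\R_n=\sum_{t=1}^n\sum_{k=1}^Kx_{k,t}\ell_t(z_{k,t})-L^*_n,\qquad
L_{k,n}=\sum_{t=1}^n\ell_t(z_{k,t}),\qquad L_n^*=\min_kL_{k,n}.
\]

The learner is \emph{efficient} if $\R_n=O(1+\R_n^*)$. Expert $k$ is \emph{consistently best} if $\R_{k,n}=O(1+\R^*_n)$. There may be several such experts, and their regrets may cross infinitely often. One exists, for example, whenever each regret is of order $n^{a_k}(\log n)^{b_k}$.

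Call an algorithm \emph{standard} if its weights depend only on the past vectors $(\ell_t(z_{k,t}))_{k\le K}$ and on its own randomness. Hedge, Prod, their second-order variants and the Biased Lazy Subgradient method are all standard. The following example defeats every such algorithm.

\begin{example}\label{ex:one}
Let $X=\{1,2\}\times\mathbb N$ and $z_{k,t}=(k,t)$. Let all the values $\ell_s(z)$ be independent Bernoulli variables, with
\[
F(1,t)=\tfrac12,\qquad F(2,t)=\tfrac12+e_t,\qquad e_t=\tfrac14t^{a-1},\qquad 0\le a<\tfrac12 .
\]
Then $\R_{1,n}=0$, while $\R_{2,n}$ is $\Theta(n^a)$, or $\Theta(\log n)$ when $a=0$. The \emph{mirror instance} exchanges the risks of the two experts.
\end{example}

\begin{lemma}[Standard Algorithms]\label{lem:standard}
There is $\beta=\beta(a)>0$ such that the expected regrets of any standard algorithm in Example~\ref{ex:one} and its mirror sum to at least $\beta\sum_{t\le n}e_t$ for every $n$. No standard algorithm is almost surely efficient on both.
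\end{lemma}
\begin{proof}
We use facts (A1)--(A4), listed in the Appendix, throughout the paper. By (A3), the divergence between the laws of the observed vectors in the two instances is at most $B=11\sum_{t\ge1}e_t^2<\infty$ at every step. Write $\E'$ for expectation in the mirror instance. By (A4), $\E x_{2,t}+\E'x_{1,t}\ge\beta:=e^{-B}/2$. Multiplying by $e_t$ and summing gives the first claim. The ratio $\R_n/\sum_{t\le n}e_t$ lies in $[0,1]$. If the algorithm were almost surely efficient on both instances, both expectations of this ratio would tend to zero, contradicting the first claim.
\end{proof}

\section{Replaying Old Proposals}

Fix $\delta\in(0,1)$, $\kappa\in\{0,1\}$ and a nondecreasing function $f\ge1$. We measure deficits against the tolerance $Y_m$, setting
\[
Y_m=f(m)+\kappa\R^*_m,\qquad \rho_{k,n}=\max_{m\le n}\frac{D_{k,m}}{Y_m}.
\]
The main case is $f\equiv1$ and $\kappa=1$. Then $\rho_{k,n}$ stays bounded exactly when expert $k$ is consistently best. We now construct an estimate of $\rho_{k,n}$.

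For $j\ge1$, \emph{epoch} $j$ consists of steps $N+1,\dots,2N$, where $N=2^j$. Define
\[
\lambda_j=\log\frac{8KN^2}{\delta},\qquad
\eps_j=\sqrt{\frac{\lambda_j}{N}},\qquad
\theta_j=\sqrt{N\log\frac{8Kj^2}{\delta}} .
\]
Note that $2\le\theta_j\le N\eps_j$. Since $\lambda_{j+1}=\lambda_j+\log4\le\frac43\lambda_j$, we also have
\begin{equation}\label{eq:shrink}
32\eps_{j+1}\le27\eps_j .
\end{equation}
At the start of epoch $j$ we evaluate the proposals from the first half of the history on the losses from the second half. For $m\le N/2$ let
\[
\hat M_{k,m}=\frac2N\sum_{s=N/2+1}^{N}\frac1m\sum_{t=1}^m\ell_s(z_{k,t}),\qquad
\hat M^*_m=\min_k\hat M_{k,m}.
\]
Call epoch $j$ \emph{accurate} if both of the following hold.
\begin{enumerate}
\item[(i)] $|\hat M_{k,m}-F^*-\R_{k,m}/m|\le\eps_j$ for all $k$ and all $m\le N/2$.
\item[(ii)] For all $t\le2N$, each $L_{k,t}$ is within $\theta_j$ of $tF^*+\R_{k,t}$, and the learner's cumulative loss is within $\theta_j$ of $tF^*+\R_t$.
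\end{enumerate}

\begin{lemma}[Accuracy]\label{lem:acc}
With probability at least $1-\delta$ every epoch is accurate. Almost surely, all but finitely many are.
\end{lemma}
\begin{proof}
Given the first $N/2$ steps, $\hat M_{k,m}$ is an average of $N/2$ independent variables in $[0,1]$ with mean $F^*+\R_{k,m}/m$. By (A1), condition (i) fails with probability at most $KNe^{-\lambda_j}=\delta2^{-j}/8$. Condition (ii) concerns $K+1$ martingales, and by (A1) it fails with probability at most $2(K+1)e^{-\theta_j^2/N}\le3\delta/(8j^2)$. These probabilities sum over $j$ to less than $\delta$. The second claim follows from the Borel--Cantelli lemma.
\end{proof}

We use $\hat M^*_{N/2}$ in place of the unknown $F^*$. The \emph{score} of expert $k$ in epoch $j$ is
\begin{equation}\label{eq:score}
s_{k,j}=\max_{m\le N/2}\
\frac{m\,\big(\hat M_{k,m}-\hat M^*_m-30\eps_j\big)_+}
{f(m)+\kappa m\,\big(\hat M^*_m-\hat M^*_{N/2}+30\eps_j\big)_+}.
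\end{equation}
This substitution is reliable only when some expert has small regret. Call epoch $j$ \emph{sound} if it is accurate and $\kappa\R^*_{N/2}\le N\eps_j/2$. The algorithm will not need to know which epochs are sound.

\begin{lemma}[Scores]\label{lem:score}
Suppose epoch $j$ is sound. Then for every $k$:
\begin{enumerate}
\item[(a)] $s_{k,j}\le\rho_{k,N/2}$.
\item[(b)] If epoch $j+1$ is also sound then $s_{k,j}\le s_{k,j+1}$.
\item[(c)] If $\gamma\ge1$, $\rho_{k,\tau}>2\gamma$ and $64\tau\eps_j\le1$, then $s_{k,j}>\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (i), $\hat M^*_m$ is within $\eps_j$ of $F^*+\R^*_m/m$. So $m(\hat M_{k,m}-\hat M_m^*)$ is within $2m\eps_j$ of $D_{k,m}$. When $\kappa=1$, soundness gives $F^*-\eps_j\le\hat M^*_{N/2}\le F^*+2\eps_j$, and hence
\[
\R^*_m-3m\eps_j\le m(\hat M^*_m-\hat M^*_{N/2})\le\R^*_m+2m\eps_j .
\]
For either value of $\kappa$, the fraction $q_m$ in \eqref{eq:score} therefore satisfies
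\begin{equation}\label{eq:sandwich}
\frac{(D_{k,m}-32m\eps_j)_+}{Y_m+32\kappa m\eps_j}\le q_m\le
\frac{(D_{k,m}-27m\eps_j)_+}{Y_m+27\kappa m\eps_j}.
\end{equation}
The upper bound gives (a). By \eqref{eq:shrink}, the upper bound for epoch $j$ is at most the lower bound for epoch $j+1$, which gives (b).

For (c), choose $m\le\tau$ with $D_{k,m}>2\gamma Y_m$. Since $\eps_j\ge N^{-1/2}$ we have $m\le N/2$. Since $32m\eps_j\le\frac12$ and $Y_m,\gamma\ge1$, the lower bound gives
\[
q_m>\frac{2\gamma Y_m-1/2}{Y_m+1/2}\ge\gamma.\qedhere
\]
\end{proof}

Part (c) takes the place of a gap assumption. A single violation of the tolerance by step $\tau$ is detected in every sound epoch after roughly step $\tau^2$, however close the experts become in the meantime.

\section{The Replay Method}

\subsection{Learning the Best of $K$ Experts}

The Replay method uses uniform weights at steps 1 and 2. In epoch $j$ it proceeds as follows.
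\begin{enumerate}
\item Compute the scores \eqref{eq:score}. Let $\gamma_j$ be the least element of $\{1,2,4,\dots\}$ with $\gamma_j\ge\min_ks_{k,j}$.
\item Let $S_j=\{k:s_{k,j}\le\gamma_j\}$, and play the uniform weights on $S_j$.
\item Before each step $t$ of the epoch, check whether
\begin{equation}\label{eq:trigger}
\frac1{|S_j|}\sum_{k\in S_j}L_{k,t-1}-L^*_{t-1}>3\theta_j .
\end{equation}
The first time this holds, \emph{fall back}: for the rest of the epoch use a fresh copy of Hedge on all $K$ experts, tuned for $N$ steps.
\end{enumerate}

\begin{lemma}[Worst-Case Regret]\label{lem:worst}
For every loss sequence and every step $t$ of epoch $j$ we have $\tilde\R_t\le19\theta_j$. If the epoch is accurate then also $\R_t-\R^*_t\le21\theta_j$.
\end{lemma}
\begin{proof}
Let $\Gamma_t=|S_j|^{-1}\sum_{k\in S_j}L_{k,t}-L_t^*\ge0$. If steps $N+1,\dots,t$ all use the uniform weights on $S_j$, then
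\[
\tilde\R_t-\tilde\R_N=\Gamma_t-\Gamma_N\le\Gamma_{t-1}+1\le3\theta_j+1 .
\]
For $s\le t$ we have $L^*_t-L^*_s\ge\min_k(L_{k,t}-L_{k,s})$. So by (A2), $\tilde\R$ grows by at most $\theta_j$ after a fallback, and by at most $5\theta_j$ over any initial part of the epoch. As $\theta_i\le2^{(i-j)/2}\theta_j$ for $i\le j$, we get $\tilde\R_t\le2+5\sum_{i\le j}\theta_i\le19\theta_j$. The second claim follows from (ii).
\end{proof}

The next lemma is a version of the harmonic-sum argument of \citet{BLS92}.

\begin{lemma}[Shrinking Sets]\label{lem:sets}
Suppose that over an interval of steps $x_t$ is uniform on a nonempty set $U_t$, that these sets decrease, and that $D_{k,t}\le B$ whenever $k\in U_t$. Then $\R_t-\R^*_t$ grows by at most $B(1+\log K)$ over the interval.
\end{lemma}
\begin{proof}
The increment at step $t$ is $\sum_kx_{k,t}(D_{k,t}-D_{k,t-1})$. Let $t_k$ be the last step of the interval with $k\in U_t$. The weight of $k$ is nondecreasing up to $t_k$, and its deficit is nonnegative. Summation by parts therefore bounds its total contribution by $x_{k,t_k}D_{k,t_k}\le Bx_{k,t_k}$. If the experts are listed in decreasing order of $t_k$, the $i$th has $x_{k,t_k}\le1/i$.
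\end{proof}

Two quantities describe an instance up to step $n$. Let $c_n$ be the least element of $\{1,2,4,\dots\}$ with $c_n\ge\min_k\rho_{k,n}$. It measures how closely a single expert has tracked the lowest regret. Let $\tau_n$ be the latest step $m\le n$ at which some $\rho_{k,m}$ exceeds one of the values $2,4,\dots,2c_n$ \emph{for the first time}, with $\tau_n=1$ if there is no such step. Once an expert has passed $2c_n$, its later violations do not affect $\tau_n$. The lemmas now give the main result.

\begin{theorem}[Replay Efficiency]\label{thm:main}
There is an absolute constant $C$ such that the Replay method has the following properties.
\begin{enumerate}
\item \emph{Finite Time.} There is an almost surely finite random variable $\Xi$, with $\Prob(\Xi=0)\ge1-\delta$, such that for all $n$,
\begin{equation}\label{eq:main}
\R_n\le\R^*_n+C\,c_n\big(f(n)+\kappa\R^*_n\big)\log K+C\,\tau_n\log\frac{K\tau_n}{\delta}+\Xi .
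\end{equation}
\item \emph{Consistently Best Expert.} Take $f\equiv1$, $\kappa=1$. Almost surely, if some expert is consistently best then $\R_n=O(1+\R^*_n)$.
\item \emph{Eventual Leader.} Take $f\equiv1$, $\kappa=0$. Almost surely, if some expert has $\R_{k,n}\le\R^*_n+O(1)$ then $\R_n\le\R^*_n+O(1)$.
\item \emph{Prescribed Rate.} Take any $f$ and $\kappa=0$. Almost surely, if some expert has $\R_{k,n}=O(f(n))$ then $\R_n=O(f(n))$.
\item \emph{Worst Case.} For every sequence of losses and proposals, and every $n\ge2$,
\[
\tilde\R_n\le19\sqrt{n\log\big(8K(\log_2n)^2/\delta\big)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part 5 follows from Lemma~\ref{lem:worst}. For part 1, let $\Xi$ be the last step of the last inaccurate epoch, or $0$ if every epoch is accurate. It has the stated properties by Lemma~\ref{lem:acc}.

The bound is trivial for $n\le2$. Fix $n\ge3$, write $c=c_n$ and $\tau=\tau_n$, and consider only epochs with $N<n$. Call such an epoch \emph{mature} if it is sound and $64\tau\eps_j\le1$. In a mature epoch $\gamma_j\le c$, by Lemma~\ref{lem:score}(a). If $\rho_{k,n}>2\gamma_j$, then $\rho_{k,\tau}>2\gamma_j$ by the definition of $\tau$, and so $k\notin S_j$ by Lemma~\ref{lem:score}(c). Since $Y_t$ is nondecreasing, every mature epoch satisfies
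\begin{equation}\label{eq:surv}
D_{k,t}\le2\gamma_jY_n\le2cY_n\qquad\text{for all }k\in S_j\text{ and }t\le n .
\end{equation}

Let $j$ be the last epoch that either is not mature or falls back at or before step $n$. It exists because epoch 1 is not mature. Put $N=2^j$ and $n_0=\min\{n,2N\}$. We first bound $\R_{n_0}-\R^*_{n_0}$. If epoch $j$ is inaccurate, this is at most $n_0\le\Xi$. Otherwise it is at most $21\theta_j$ by Lemma~\ref{lem:worst}, and one of three cases holds.

\emph{Case (i): $64\tau\eps_j>1$.} Then $N<(64\tau)^2\lambda_j$, so $\theta_j\le\sqrt{N\lambda_j}\le64\tau\lambda_j$. Also
\[
\lambda_j\le\log(8K/\delta)+4\log(64\tau)+2\log\lambda_j .
\]
Since $2\log\lambda_j\le\frac34\lambda_j$, it follows that $\theta_j$ is at most an absolute constant times $\tau\log(K\tau/\delta)$.

\emph{Case (ii): the epoch is not sound.} Then $\theta_j\le N\eps_j<2\kappa\R^*_{N/2}\le2Y_n$.

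\emph{Case (iii): the epoch is mature and falls back at a step $t\le n$.} By \eqref{eq:trigger} and accuracy, the average of $D_{k,t-1}$ over $k\in S_j$ exceeds $\theta_j$. So $\theta_j\le2cY_n$ by \eqref{eq:surv}.

It remains to treat steps $n_0+1,\dots,n$. These lie in consecutive mature epochs, with no fallback. By Lemma~\ref{lem:score}(b) all the scores are nondecreasing over these epochs. So the levels $\gamma_i$ are nondecreasing, and the sets $S_i$ decrease for as long as the level stays constant. By \eqref{eq:surv} and Lemma~\ref{lem:sets}, the steps spent at level $\gamma$ add at most $2\gamma Y_n(1+\log K)$ to $\R-\R^*$. Summing over $\gamma\in\{1,2,4,\dots,c\}$ gives at most $4cY_n(1+\log K)$. This proves \eqref{eq:main}.

Under the hypothesis of part 2, 3 or 4, some $\rho_{k,n}$ is bounded in $n$. Then $c_n$ is bounded. Only finitely many pairs of an expert and a threshold enter the definition of $\tau_n$, and each has at most one first crossing, so $\tau_n$ is bounded too. Hence \eqref{eq:main} gives $\R_n\le\R_n^*+O(f(n)+\kappa\R^*_n)$, which implies each of the three conclusions.
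\end{proof}

\subsection{Discussion}

Return to Example~\ref{ex:one}, with $f\equiv1$. There $c_n=1$ and $\tau_n\le e^8+1$ for every $a\in[0,\frac12)$. With probability $1-\delta$, the Replay method therefore has regret at most an absolute constant times $\log(2/\delta)$ at all times. The same holds on the mirror instance. By Lemma~\ref{lem:standard}, the expected regrets of a standard algorithm on the two instances sum to $\Omega(n^a)$.

The linear dependence on $\tau_n$ cannot be improved. Take two constant experts with independent Bernoulli losses of means $\frac12$ and $\frac12+\Delta$, where $\Delta\le\frac14$. Then $c_n=1$ and $\tau_n\le2/\Delta+1$. By (A3) and (A4), any algorithm has expected regret $\Omega(1/\Delta)$ by step $\lceil\Delta^{-2}\rceil$ on this instance or its mirror. So \eqref{eq:main} recovers the usual gap-dependent bound up to a logarithm, and extends it to gaps that later disappear.

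In general, epoch $j$ needs $O(KN^2)$ loss evaluations. For linear losses $\hat M_{k,m}$ is the inner product of an average loss vector with an average proposal, so the amortised cost is $O(K)$ vector operations per step.

\subsection{Combining Learning Algorithms}

Now let the experts be learning algorithms $A_1,\dots,A_K$. Each maps a sample of losses, that is of training examples, to an action. Let
\[
r_k(n)=\E F\big(A_k(\ell_1,\dots,\ell_n)\big)-F^*,\qquad r^*(n)=\min_kr_k(n)
\]
be the learning curves and their lower envelope. Having trained every algorithm on $n$ examples, we wish to select one of the outputs using $v_n$ further examples. Hold-out selection guarantees expected excess risk $r^*(n)+O(v_n^{-1/2})$. When a best algorithm exists, the remainder can be made almost exponentially small in $v_n$.

\begin{theorem}[Learning Curves]\label{thm:batch}
Let $v_n\to\infty$, and let $u_n\in(0,1]$ satisfy $\log(1/u_n)=o(v_n)$. There is a selection rule using $v_n$ further examples whose expected excess risk is $O(r^*(n)+u_n)$, for every distribution under which some $k$ has $r_k(n)=O(r^*(n)+u_n)$.
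\end{theorem}
\begin{proof}
Choose integers $M=M_n\to\infty$ so slowly that, with $b=\lfloor v_n/(M+1)\rfloor$ and $\eps=1/M$,
\[
2K(M+1)e^{-2b\eps^2}\le u_n
\]
for all large $n$. This is possible because the inequality holds eventually for each fixed $M$. For smaller $n$ select arbitrarily.

Split the further examples into $b$ blocks of size $M+1$. For $m\le M$, train $A_k$ on the first $m$ examples of each block and test it on the last. Let $\hat F_k(m)$ be the average test loss. Let $y_k$ be the output of $A_k$ on the $n$ training examples, and let $\hat G_k$ be its average loss on the $v_n$ further examples. Write $\hat F^*(m)$ and $\hat G^*$ for the minima over $k$. Among the indices with $\hat G_k\le\hat G^*+3\eps$, select one that minimises
\[
s_k=\max_{m\le M}\frac{\big(\hat F_k(m)-\hat F^*(m)-2\eps\big)_+}{u_m+\big(\hat F^*(m)-\hat G^*+3\eps\big)_+}.
\]

Put $\rho_k=\sup_m(r_k(m)-r^*(m))/(u_m+r^*(m))$, and fix $k_0$ with $\rho_{k_0}<\infty$. Let $e_k=F(y_k)-F^*$, so that $\E e_k=r_k(n)$. By (A1), outside an event of probability $u_n$, every $\hat F_k(m)$ is within $\eps$ of $F^*+r_k(m)$ and every $\hat G_k$ is within $\eps$ of $F^*+e_k$. Assume this holds.

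If $e_{k_0}\ge\eps$, the selected output has excess risk at most $e_{k_0}+5\eps\le6e_{k_0}$.

If $e_{k_0}<\eps$, then $F^*-\eps\le\hat G^*\le\hat G_{k_0}\le F^*+2\eps$. So $k_0$ is eligible, and for every $k$ and $m\le M$,
\[
\frac{r_k(m)-r^*(m)-4\eps}{u_m+r^*(m)+5\eps}\le s_k\le\rho_k .
\]
For each $k$ with $\rho_k=\infty$ there is a fixed $m$ for which the left side exceeds $\rho_{k_0}$ for all large $n$. Beyond a nonrandom value of $n$, the selected index therefore has $\rho_k<\infty$.

All the $e_k$ are nonnegative. Combining the two cases, the expected excess risk is eventually at most $6\sum_{k:\rho_k<\infty}r_k(n)+u_n=O(r^*(n)+u_n)$.
\end{proof}

For example, $v_n=\lceil\log^2n\rceil$ and $u_n=\exp(-\log^{3/2}n)$ cover every polynomial rate, including rates faster than $1/n$. The relation between $u_n$ and $v_n$ is necessary for a rule that sees only the outputs and the further examples. Indeed, for the two constant experts of the previous subsection, (A4) shows that the expected excess risks on the instance and its mirror sum to at least $\frac\Delta2e^{-11\Delta^2v_n}$, and $\Delta$ can be arbitrarily small.

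\section{Limits of Efficiency}\label{sec:limits}

\subsection{Experts With No Consistent Ordering}

Part 4 of Theorem~\ref{thm:main} preserves any one rate chosen in advance, with no ordering assumption. One algorithm preserves $O(1)$ regret and another preserves $O(\log n)$ regret. We now show that no algorithm preserves both. This holds for linear losses in the plane, even if the learner sees the whole loss function and may play any point of $X$.

\begin{theorem}[Two Rates]\label{thm:two}
There is a compact convex set $X\subset\mathbb R^2$ with the following property. For every algorithm there are i.i.d.\ affine losses on $X$ and two deterministic experts, with $\R_{1,n}=O(\log n)$, such that one of the following holds.
\begin{enumerate}
\item $\R_{2,n}=O(1)$, and $\R_n\to\infty$ with probability at least $1/2$.
\item With probability at least $1/2$, $\R_n\ge\sqrt n/\log n$ for infinitely many $n$.
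\end{enumerate}
In particular, no algorithm is almost surely efficient on all instances.
\end{theorem}
\begin{proof}
\emph{The losses.} Let $Q$ be the set of dyadic rationals in $(0,1)$. Give $s\in Q$ the weight $w(s)=8^{-l}$, where $2^l$ is its denominator in lowest terms. The weights with a given $l$ sum to $4^{-l}/2$, so the total weight is $1/6$. Let $X$ be the set of points
\[
z(u)=\sum_{s\in Q}w(s)\,u_s\,(1,s),\qquad u\in[0,1]^Q .
\]
Let $\ell_t(z)=\frac12+z^{(2)}-\xi_tz^{(1)}$, where the $\xi_t$ are i.i.d.\ Bernoulli with mean $\mu$. Then
\begin{equation}\label{eq:excess}
F(z(u))-F^*=\sum_{s\in Q}w(s)\,|s-\mu|\,\big|u_s-\mathbf 1\{s<\mu\}\big| .
\end{equation}
For $y\in X$, let $u_s(y)$ be the least value of $u_s$ over all $u$ with $z(u)=y$. By compactness it is attained and is lower semicontinuous in $y$.

\emph{The construction.} We define points $s_i\in Q$ converging to $\mu$. Start with $s_1=\frac12$, $n_0=0$ and $\alpha_0=\frac14$. Given $s_i$, put $w_i=w(s_i)$ and
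\[
\alpha_i=\frac1{w_in_i},\qquad\beta_i=\frac{2^{-i}}{\sqrt{n_i}},
\]
where $n_i$ is a power of 4 so large that $\log n_i\ge6\cdot2^i/w_i$ and $\beta_i\le\alpha_{i-1}/4$. These conditions imply $\alpha_i\le\beta_i<w_i/2$ and $n_i\ge4n_{i-1}$.

Stage $i$ consists of steps $n_{i-1}+1,\dots,n_i$. During it, expert 1 proposes $z(u)$ with $u_s=\mathbf 1\{s<s_i\}$, and expert 2 proposes $z(u)$ with $u_s=\mathbf 1\{s\le s_i\}$. Let $A_i$ be the event that the average of $u_{s_i}(y_t)$ over the learner's actions $y_t$ in stage $i$ is at most $\frac12$. Compute its probability when the $\xi_t$ have mean $s_i$.
\begin{itemize}
\item If this probability is at least $\frac12$, set $s_{i+1}=s_i+\alpha_i$ and $B_i=A_i$. Call the stage \emph{small}.
\item Otherwise set $s_{i+1}=s_i-\beta_i$ and $B_i=A_i^c$. Call the stage \emph{large}.
\end{itemize}
Write $d_i=|s_{i+1}-s_i|$. We have $\sum_{i'>i}d_{i'}\le\frac43\beta_{i+1}\le d_i/3$. So the $s_i$ stay in $[\frac14,\frac34]$ and converge to a limit, which we take as $\mu$. It lies on the same side of $s_i$ as $s_{i+1}$ does, at a distance between $\frac23d_i$ and $\frac43d_i$.

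\emph{The experts' regrets.} In stage $i$, a term $s\ne s_i$ of \eqref{eq:excess} contributes to an expert's regret only if $s$ lies between $s_i$ and $\mu$. Since $2\beta_i<w_i$, the denominator of such an $s$ satisfies $2^{-l}\le2\beta_i$. These points have total weight at most $3\beta_i^2$. They therefore contribute at most $6\beta_i^3n_i\le4^{-i}$ over the stage.

The term $s=s_i$ vanishes for expert 2 in a small stage and for expert 1 in a large stage. In a small stage it costs expert 1 at most $\frac43n_iw_i\alpha_i=\frac43$. So expert 1 has regret at most 2 per stage, and $\R_{1,n}=O(\log n)$. If there are finitely many large stages then $\R_{2,n}=O(1)$.

\emph{The learner's regret.} By (A3), the divergence between the laws of $\xi_1,\dots,\xi_{n_i}$ under means $s_i$ and $\mu$ is $O(n_i\beta_i^2)=O(4^{-i})$. By (A4), $\liminf_i\Prob(B_i)\ge\frac12$ under $\mu$. Along any fixed infinite set of stages, $B_i$ therefore occurs infinitely often with probability at least $\frac12$.

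On $B_i$, the term $s=s_i$ of \eqref{eq:excess} gives the learner regret at least $n_iw_id_i/6$ in stage $i$. This equals $1/6$ in a small stage, and is at least $\sqrt{n_i}/\log n_i$ in a large one. So the first alternative holds if there are finitely many large stages, and the second holds otherwise.
\end{proof}

\subsection{The Worst-Case Guarantee}

The Biased Lazy Subgradient method has $O(\sqrt n)$ worst-case regret, whereas Theorem~\ref{thm:main} gives $O(\sqrt{n\log\log n})$. Any algorithm satisfying part 2 of that theorem must pay this factor.

\begin{lemma}[Iterated Logarithm]
For any choice of weights in Example~\ref{ex:one} that does not anticipate the losses, almost surely on the event that $\R_n$ is bounded,
\[
\limsup_{n\to\infty}\frac{\tilde\R_n}{\sqrt{n\log\log n}}\ge1 .
\]
\end{lemma}
\begin{proof}
The variables $\zeta_t=\ell_t(z_{2,t})-\ell_t(z_{1,t})-e_t$ are independent, bounded and centred, with variances tending to $\frac12$. Since $\sum_{t\le n}e_t=o(\sqrt n)$, Kolmogorov's law of the iterated logarithm gives
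\[
\limsup_n\frac{L_{1,n}-L_{2,n}}{\sqrt{n\log\log n}}=1 .
\]
The learner's cumulative loss is $L_{1,n}+\R_n+\sum_{t\le n}x_{2,t}\zeta_t$. If $\R_n$ is bounded then $\sum_tx_{2,t}^2/t\le4\sum_tx_{2,t}e_t<\infty$. On this event the martingale $\sum_tx_{2,t}\zeta_t/\sqrt t$ has finite predictable variation, and so converges almost surely. By Kronecker's lemma, the learner's loss is $L_{1,n}+o(\sqrt n)$. Comparing it with $L_{2,n}$ proves the claim.
\end{proof}

\section{Bandit Feedback}\label{sec:bandit}

With bandit feedback old proposals cannot be evaluated for free. However, if the experts are programs, we can replay their early behaviour by restarting them.

We use the following black-box model. There are finitely or countably many experts. A \emph{run} of expert $k$ is a random sequence of losses in $[0,1]$ whose law depends only on $k$, and distinct runs are independent. At each step the learner starts a run or advances an existing one, and it suffers and observes the next loss of that run. This describes running separate copies of learning algorithms in a stochastic bandit, a contextual bandit with i.i.d.\ contexts, or an episodic Markov decision process.

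Let $\mu_{k,t}$ be the mean of the $t$th loss of a run of expert $k$. Let $F^*\ge0$ be the unknown optimal mean loss, so that $\mu_{k,t}\ge F^*$. Put
\[
R_k(n)=\sum_{t\le n}(\mu_{k,t}-F^*),\qquad R^*(n)=\inf_kR_k(n),
\]
and let $R(n)$ be the learner's expected total loss minus $nF^*$. We give the space of arrays $\mu=(\mu_{k,t})$ with entries in $[0,1]$ the product topology.

\begin{lemma}[Pilot Runs]\label{lem:pilot}
Let $h(n)/\log n\to\infty$, with $h\ge1$. Let $H_1,H_2,\dots$ be closed sets of arrays, with $H_i$ labelled by an expert $k(i)$. There is a learner such that, whenever $\mu\in\bigcup_iH_i$,
\[
R(n)\le R_{k(i^*)}(n)+O(h(n)),\qquad\text{where } i^*=\min\{i:\mu\in H_i\}.
\]
\end{lemma}
\begin{proof}
Choose nondecreasing integers $M_j\to\infty$ with $1\le M_j\le j$ and
\[
M_j^4\le\max\Big\{1,\ \inf_{n\ge2^j-1}\frac{h(n)}{\log(n+1)}\Big\}.
\]
The learner works in phases $j=1,2,\dots$. In phase $j$ it first starts or extends \emph{pilot} runs, until each expert $k\le M_j$ has $jM_j^2$ of them, each of length $M_j$. It averages these to estimate $\mu_{k,t}$ for $k,t\le M_j$. It then finds the least $i\le j$ such that some array in $H_i$ is within $1/M_j$ of all these estimates, taking $i=1$ if there is none. Finally it advances the \emph{main} run of expert $k(i)$ by $2^j$ steps. Each expert has one main run, separate from its pilot runs.

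If step $n$ lies in phase $j$ then $n\ge2^j-1$. The number of pilot steps so far is at most $jM_j^4=O(h(n))$.

By (A1), all the estimates in phase $j$ are within $1/M_j$ of their means, except with probability $2j^2e^{-2j}$. On this event $H_{i^*}$ passes the test. Each $H_i$ with $i<i^*$ is closed and omits $\mu$. So for all large $j$ it contains no array within $2/M_j$ of $\mu$ on the coordinates $k,t\le M_j$, and it fails the test. The expected total number of main steps given to experts other than $k(i^*)$ is thus at most $O(1)+\sum_j2^{j+1}j^2e^{-2j}=O(1)$.

Let $N_k$ be the length of the main run of expert $k$ at step $n$. It is determined by the pilot runs, and so is independent of the main runs. As each $R_k$ is nondecreasing, the main runs contribute $\E\sum_kR_k(N_k)\le R_{k(i^*)}(n)+O(1)$ to $R(n)$.
\end{proof}

\begin{theorem}[Bandit Efficiency]\label{thm:bandit}
Let $1\le h_1\le h_2\le\cdots$ be functions with $h_1(n)/\log n\to\infty$.
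\begin{enumerate}
\item \emph{Additive Price.} For countably many experts there is a learner with the following property. If $R_k(n)\le R^*(n)+O(h_c(n))$ for some $k$ and $c$, then $R(n)\le R^*(n)+O(h_{c'}(n))$ for some $c'$.
\item \emph{Best Order.} For any $g\ge1$ with $g(n)=o(n)$ there is a learner with the following property. If some $k$ has both $R_k(n)=O(g(n))$ and $R_k(n)=O(R^*(n)+h_1(n))$, then $R(n)=O(R^*(n)+h_1(n))$.
\item \emph{Lower Bound.} There is a family of two-expert instances, in each of which one expert has $O(\log n)$ regret and is eventually the better one, such that no learner has $O(\log n)$ regret on every member.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, apply Lemma~\ref{lem:pilot} with $h=h_1$ to the closed sets
\[
H_{k,c}=\Big\{\mu:\ \sum_{t\le m}(\mu_{k,t}-\mu_{k',t})\le c\,h_c(m)\ \text{ for all }k',m\Big\},
\]
labelled by $k$ and listed in any order. The hypothesis puts $\mu$ in one of them, and $\mu\in H_{k,c}$ implies $R_k\le R^*+c\,h_c$.

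For part 2, write $R^\phi_k(m)=\sum_{t\le m}(\mu_{k,t}-\phi)$. Let $H_{k,c}$ be the set of arrays for which some $\phi\in[0,1]$ is a lower bound on all the entries and satisfies
\[
R^\phi_k(m)\le c\,\min\big\{g(m),\ h_1(m)+R^\phi_{k'}(m)\big\}\qquad\text{for all }k',m .
\]
This is the projection of a compact set, and so is closed. By hypothesis $\mu$ lies in one of these sets, with $\phi=F^*$. Conversely, suppose $\phi$ witnesses $\mu\in H_{k,c}$. Since $g(m)=o(m)$, the averages of $\mu_{k,1},\dots,\mu_{k,m}$ converge to $\phi$, so $\phi\ge F^*$. The averages for the expert in the hypothesis converge to $F^*$ and are at least $\phi$, so $\phi\le F^*$. Hence $R_k\le c(h_1+R^*)$, and Lemma~\ref{lem:pilot} gives the claim.

For part 3, let all the losses be independent Bernoulli variables and let $F^*=\frac12$. In the base instance,
\[
\mu_{1,t}=\tfrac12+\tfrac14t^{-1},\qquad\mu_{2,t}=\tfrac12+\tfrac14t^{-2/3}.
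\]
Instance $m$ exchanges these two means for all $t>m$. Write $R$ and $R^{(m)}$ for the learner's regrets on these instances.

Observing the $t$th loss of a run contributes nothing to the divergence between the two instances if $t\le m$, and at most $t^{-4/3}/3$ otherwise. In the base instance it costs regret at least $1/(4t)$. By the chain rule, the divergence of the base instance from instance $m$ after $n$ steps is at most $2m^{-1/3}R(n)$.

Let $A$ be the event that expert 2 receives at least half of the first $n$ steps. Each step given to expert 2 in the base instance costs at least $n^{-2/3}/4$. For $n\ge m^{3/2}$, the same is true of expert 1 in instance $m$. By (A4),
\[
R(n)+R^{(m)}(n)\ge\frac{n^{1/3}}8\big(\Prob(A)+\Prob^{(m)}(A^c)\big)\ge\frac{n^{1/3}}{16}\exp\big(-2m^{-1/3}R(n)\big).
\]
If the learner has regret $O(n^{1/4})$ on every member of the family, it follows that $\liminf_nR(n)/\log n\ge m^{1/3}/24$ for every $m$. So $R(n)/\log n\to\infty$.
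\end{proof}

Taking all the $h_c$ equal, part 1 says that if one algorithm eventually has the least expected regret, then it can be matched up to an additive term such as $O(\log n\log\log n)$. Taking $h_c(n)=\log^{c+1}(n+2)$ gives a statement with no ordering assumption. Since $R^*\ge0$, the learner has polylogarithmic regret whenever any one of the countably many experts does.

\section{Summary and Conclusions}

With i.i.d.\ losses and full information, efficient regret requires no gap, curvature or margin condition. It is enough that some expert is consistently of the best order. The learner must use more than the record of the experts' losses, and evaluating old proposals on new data suffices. Without an ordering, any one prescribed rate can still be preserved, but $O(1)$ and $O(\log n)$ cannot be preserved together. Under bandit feedback, restarts play the same role at an additive cost just above $\log n$.

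The efficiency results rely on old actions keeping their risks, and do not cover drifting distributions. Two other questions are left open: whether the factor $\log K$ in \eqref{eq:main} is necessary, and how far the assumption of a known sublinear envelope $g$ in Theorem~\ref{thm:bandit} can be weakened.

\section*{Appendix}

We use the following standard facts. See \citet{CBL06} for (A1) and (A2), and \citet{LS20} for (A3) and (A4).

\begin{enumerate}
\item[(A1)] \emph{Hoeffding--Azuma.} Let $G_t$ be a martingale with $G_0=0$, each of whose increments lies in a predictable interval of length 1. Then $\Prob(\max_{t\le n}|G_t|>a)\le2e^{-2a^2/n}$.
\item[(A2)] \emph{Hedge.} For losses in $[0,1]$, Hedge with uniform initial weights and step size $\sqrt{8\log K/N}$ has regret at most $\sqrt{(N/2)\log K}$ against the best expert at each of its first $N$ steps.
\item[(A3)] \emph{Bernoulli divergence.} The Kullback--Leibler divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$. For $q\in[\frac14,\frac34]$ this is at most $\frac{16}3(p-q)^2$.
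\item[(A4)] \emph{Pinsker and Bretagnolle--Huber.} For probability measures $P,Q$ and measurable $\varphi$ with values in $[0,1]$,
\[
|\E_P\varphi-\E_Q\varphi|\le\sqrt{\KL(P\|Q)/2},\qquad
\E_P\varphi+\E_Q(1-\varphi)\ge\tfrac12e^{-\KL(P\|Q)} .
\]
\end{enumerate}

\end{document}
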